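# Online Decision Making with Priced Resolution: The Price of a Digit Sets the Regret Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for bandits with costly information assume that each source reports one of finitely many states, fixed in advance. We ask what can be learned when this assumption is dropped and nothing, not even smoothness, replaces it. The decision-maker buys as many digits of its context as it wishes, at price $c$ each, and then acts. With free digits the worst-case regret is linear. We prove that any positive price gives a polynomial learning rate, and that the price sets the exponent. Let $G$ bound the value of perfect information and let $H=G/c$. With one source, $A$ actions and horizon $T$, an optimistic algorithm has regret $\tilde O(A^{1-\alpha}T^{\alpha})$ for an explicit continuous function $\alpha(H)<1$. A matching lower bound holds at every price when $G$ is below a constant that depends only on the alphabet. For binary digits, $\alpha=1/2$ exactly when $H\le 2+\sqrt2$. For any number of sources we determine the exponent to first order as the price tends to zero.

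## 1. Introduction

In a contextual Multi-Armed Bandit (MAB) problem, the decision-maker sees a context, chooses an action and receives a reward. Atan & van der Schaar (2016) study the case in which the context must be paid for, so that the decision-maker has to learn both what to buy and how to use it. Their raw measurements may be real numbers, but a given state mapping reduces each one to finitely many states, and their bounds grow with the number of states. As future work they suggest smoothness assumptions on the rewards.

Their model already contains something that limits resolution, namely the cost. This raises a question. *If the decision-maker chooses the resolution and pays for it, is the price alone enough to make learning possible, and at what rate?*

The problem does not reduce to a finite one. Money already spent is sunk, so an optimal policy may buy arbitrarily many digits. However, from every state its expected further spending is at most the value of perfect information. We solve the extremal problem for trees that this constraint defines, and show that its solution is the minimax regret exponent. Our algorithm, Optimistic Digit Selection (ODS), attains this exponent with one source. With several sources it attains an exponent below one that does not depend on their number.

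Consider a diagnostic work-up in which each test refines the previous finding. Most patients can be treated after a few tests, but some results call for another, and the population splits into ever rarer subtypes. Our results quantify how many of these subtypes can be worth identifying, and hence how many treatments may have to be learned. The same question arises when a remote sensor describes its reading with a variable-length message and is paid per symbol.

## 2. Related Work

The closest work is (Atan & van der Schaar, 2016), whose later versions also allow sequential purchases. Ghoorchian et al. (2023) extend the model to non-stationary environments. Zolghadr et al. (2013) study costly features in adversarial prediction. Chen & Al Kontar (2025) learn sequential testing policies and obtain regret of order $T^{2/3}$, because their reward is not observed when tests are skipped. All of these works use a finite set of tests, and their bounds grow with its size. Our rewards are observed and our state space is infinite.

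For free continuous contexts, regret exponents are governed by dimension, smoothness and margin conditions (Slivkins, 2011; Perchet & Rigollet, 2013). We make no such assumptions. In discounted planning, exponents depend on a branching factor and a given discount (Kearns et al., 2002; Bubeck & Munos, 2010). Here there is no discount, and the decay with depth is a consequence of optimality. A rate penalty also controls complexity in the empirical design of variable-rate quantizers (Linder, 2002).

ODS combines two standard devices: optimism (Auer & Ortner, 2007) and the known states of R-max (Brafman & Tennenholtz, 2002). Geometric tail bounds for the length of a sequential test go back to Stein (1946). One could use such a bound to cap the depth and then apply a minimax algorithm for finite Markov decision processes (Azar et al., 2017), but this gives a larger exponent (Sec. 6). To our knowledge the exponent $\alpha(H)$, the tree inequality behind it and the matching lower bound are new.

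## 3. Problem Formulation

There are $D\ge1$ sources and $A\ge2$ actions. Source $i$ holds an infinite sequence $x_i$ of digits from $\{1,\dots,M\}$, where $M\ge2$. The digits may be the expansion of a real number, or may index any nested sequence of state mappings. At each time $t$:

i. The environment draws a context $x_t$ and a reward vector $r_t\in[0,1]^A$ from an unknown joint distribution $F$, independently of the past. Both are hidden.

ii. The decision-maker may pay $c$ for the next digit of any source. It sees that digit and may repeat this step any finite number of times.

iii. The decision-maker takes an action $a_t$ and observes $r_t(a_t)$.

A *state* $s$ is the tuple of prefixes bought so far, and $|s|$ is their total length. Let $p(s)$ be the probability that the context agrees with $s$. We condition only on states with $p(s)>0$. Let $\bar r(a,s)=\mathbb E[r(a)\mid s]$, and let $p(s'|i,s)$ be the law of the next state after a purchase from source $i$.

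A *policy* is a rule for steps ii and iii. For $D=1$ it is a variable-length state mapping, charged by message length, with an action for each message. Let $V(s)\in[0,1]$ be the supremum over policies of the expected reward minus further payments, starting from $s$. Then

$$V(s)=\max\Big\{\max_a\bar r(a,s),\ \max_i Q(i,s)\Big\},\qquad Q(i,s)=-c+\sum_{s'}p(s'|i,s)V(s').$$

The oracle earns $\rho^*=V(\emptyset)$. If $Z_t$ digits are bought at time $t$, the regret is

$$\mathrm{Reg}_T=T\rho^*-\mathbb E\sum_{t=1}^T\big(r_t(a_t)-cZ_t\big).$$

For $c=0$ the worst-case regret is linear: take many more than $T$ equally likely contexts with independent best actions.

Let $r^*(x)=\max_a\mathbb E[r(a)\mid x]$. The *value of perfect information* at $s$ is

$$g(s)=\mathbb E[r^*(x)\mid s]-\max_a\bar r(a,s).$$

For $G\le1$, let $\mathcal F_G$ be the set of distributions with $g(s)\le G$ for all $s$. Since $\mathbb E[r^*\mid s]\le\min\{1,A\max_a\bar r(a,s)\}$, **every** distribution belongs to $\mathcal F_{1-1/A}$. No purchase is useful if $c\ge G$, so we assume $0<c<G$ and put

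$$H=G/c>1.$$

Throughout, $T\ge A$. Constants may depend on $c,G,M,D$, but not on $A$, $T$ or $F$. The notation $\tilde O$ also hides a power of $\ln T$ whose degree is such a constant.

## 4. Optimistic Digit Selection (ODS) Algorithm

An *option* $o$ is a source or an action. ODS keeps the number $N(o,s)$ of times that it has recorded option $o$ at state $s$, together with the empirical estimates $\hat r(a,s)$ and $\hat p(\cdot|i,s)$. Let

$$L=\ln\big((A+D)2^MT^2\big),\qquad b(N)=\sqrt{L/N},\qquad N_0=\lceil16L/c^2\rceil .$$

A state is *known* if $N(o,s)\ge N_0$ for all $A+D$ options, and is *new* otherwise. At new states set $U(s)=1$. At the finitely many known states, compute by backward induction

$$\hat Q(a,s)=\hat r(a,s)+b(N(a,s)),$$

$$\hat Q(i,s)=-c+\sum_{s'}\hat p(s'|i,s)U(s')+b(N(i,s)),$$

$$U(s)=\min\Big\{1,\max_o\hat Q(o,s)\Big\}.$$

**Algorithm 1 (ODS).** At each time, with ties broken by a fixed rule:

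1. Compute $U$ and start at the empty state.
2. At a known state, take an option that maximizes $\hat Q$. Repeat until an action is taken or a new state is reached.
3. At a new state, take an option with $N(o,s)<N_0$. If it is a purchase, finish with action 1 and do not record that action.
4. Update the counts and estimates.

ODS uses neither $G$ nor a cap on the number of digits.

We now define the exponent. For integers $0\le n<H$ let

$$\Psi_n(\sigma,H)=(M-1)\sum_{i=0}^{n-1}\Big(\frac{H-n}{H-i}\Big)^{\sigma},$$

and set

$$\sigma(H)=\min\{\sigma\ge1:\ \Psi_n(\sigma,H)\le1\text{ for all }n<H\},\qquad \alpha(H)=\frac{\sigma(H)}{1+\sigma(H)}.\tag{1}$$

**Proposition 1.**

1. *The function $\alpha$ is continuous and nondecreasing, with values in $[1/2,1)$. For each $H$, $\alpha(H+\eta)=\alpha(H)+O(\eta)$ as $\eta\downarrow0$.*
2. *We have $\alpha(H)=1/2$ exactly when $H\le2+\sqrt2$ if $M=2$, and exactly when $H\le\frac{M-1}{M-2}$ if $M\ge3$.*
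3. *As $H\to\infty$, $1-\alpha(H)\sim1/(H\ln M)$.*

### 4.1. Regret Upper Bounds for ODS

**Theorem 1.** *Let $D=1$. For every $F\in\mathcal F_G$, the regret of ODS satisfies*

$$\mathrm{Reg}_T=\tilde O\big(A^{1-\alpha(H)}\,T^{\alpha(H)}\big).$$

In particular, every positive price gives a polynomial rate with no assumption on $F$.

### 4.2. Regret Lower Bounds

**Theorem 2.** *Let $D\ge1$. For every algorithm and horizon there is an $F\in\mathcal F_G$, with rewards that are deterministic functions of the context if $\gamma>1/2$, such that*

$$\mathrm{Reg}_T=\Omega\big(A^{1-\gamma}\,T^{\gamma}\big),$$

*where*

*a) $\gamma=\alpha(H)$ if $G\le1/(16M)$;*

*b) $\gamma=\alpha(H-1)$ if $G\le1/2$ and $H>2$.*

Thus for one source and $G\le1/(16M)$, **the minimax regret is $A^{1-\alpha(G/c)}T^{\alpha(G/c)}$ up to logarithmic factors, at every price $c<G$.** Part b) covers the class of all distributions with two actions, for which $G=1/2$. Its exponent lies between $\alpha(H-1)$ and $\alpha(H)$.

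## 5. ODS with Several Sources

With several sources, many different orders of purchase may be nearly optimal, and ODS may have to explore all of them. The effect on the exponent is bounded independently of $D$. Let

$$\beta(H)=\min\left\{\frac1{2-\alpha(H)},\ \max\Big\{\frac12,\ \frac{\ln M}{\ln M+\ln\frac H{H-1}}\Big\}\right\}.$$

**Theorem 3.** *For every $D$ and every $F\in\mathcal F_G$, the regret of ODS satisfies*

$$\mathrm{Reg}_T=\tilde O\big(A^{1-\beta(H)}\,T^{\beta(H)}\big).$$

Fix $G\le1/2$. By Theorems 2 and 3 and Proposition 1, the minimax exponent is

$$1-(1+o(1))\frac{c}{G\ln M}\qquad\text{as }c\to0,$$

uniformly in $D$. For free contexts with Lipschitz rewards, by contrast, the exponent $(D+1)/(D+2)$ tends to one with the dimension.

## 6. Illustrative Results

Table 1 evaluates the exponents for binary digits. The last row shows what capping the depth at $d$ would give. It balances a finite-state bound $\sqrt{M^dT}$ against the truncation loss $T(1-1/H)^d$.

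| $H=G/c$ | 2 | $2+\sqrt2$ | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|
| One source, $\alpha(H)$ | 0.500 | 0.500 | 0.564 | 0.703 | 0.829 | 0.918 |
| Any $D$, upper bound $\beta(H)$ | 0.500 | 0.667 | 0.696 | 0.771 | 0.854 | 0.924 |
| Capped depth | 0.667 | 0.750 | 0.773 | 0.828 | 0.883 | 0.936 |

*Table 1. Regret exponents for $M=2$.*

**The hardest population:** Take $H=4$. The first test sends 39.5% of patients to a fresh copy of the whole problem. The others take a second test, after which 40.1% of the original group are diagnosed and 20.4% enter another fresh copy. The expected number of tests is 4, so testing only just pays for itself. There are of order $T^{0.564}$ disjoint subtypes of frequency about $1/T$, and the decision-maker loses a constant on each.

## 7. Conclusion and Future Work

A price on resolution can replace both a fixed discretization and a smoothness assumption. The minimax exponent varies continuously with the price, and leaves $1/2$ at an explicit threshold.

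Three gaps remain. For $D\ge2$, and for $G>1/(16M)$, our bounds do not match at all prices. The power of $\ln T$ in the upper bounds also grows as $c\to0$, and we do not know whether any logarithmic factor is needed when $\alpha>1/2$.

## 8. Proofs

Assume $T\ge8$ for the upper bounds, and put

$$\delta=\frac c{\ln T},\qquad H'=\frac G{c-\delta}=H+O\Big(\frac1{\ln T}\Big).$$

Note that $H'\le2H$. A purchase from source $i$ at state $s$ is *wasteful* if $V(s)-Q(i,s)>\delta$.

**Lemma 1.** *a) A rule that makes no wasteful purchase makes at most $H'$ purchases in expectation, from any state.*

*b) Suppose that, from every position, a deterministic rule makes at most $K>1$ further purchases in expectation. Then its number $Z$ of purchases satisfies $\Pr(Z\ge d)\le K(1-1/K)^{d-1}$ for $d\ge1$.*

*Proof.* a) By monotone convergence we may assume that $Z$ is bounded. Each purchase raises the expectation of $V$ by at least $c-\delta$. Also $V(s')\le\mathbb E[r^*\mid s']$ at every state. For initial state $s$ and final state $s'$,

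$$(c-\delta)\mathbb EZ\le\mathbb EV(s')-V(s)\le\mathbb E[r^*\mid s]-\max_a\bar r(a,s)\le G.$$

b) Let $u_d=\mathbb E(Z-d)_+$. The event $Z>d$ is determined after $d$ purchases, so $u_d\le K\Pr(Z>d)$. Hence $u_{d+1}=u_d-\Pr(Z>d)\le(1-1/K)u_d$. Finally, $u_0\le K$ and $\Pr(Z\ge d)\le u_{d-1}$. ∎

Let $E_t$ be the event that, at the start of time $t$, every estimate based on $N\ge1$ samples is within $b(N)$ of the truth. For $\hat p$ the distance is total variation.

On $E_t$, the *head* of time $t$ consists of the states visited up to and including the first one at which ODS does anything other than make a non-wasteful purchase at a known state. If ODS makes a wasteful purchase there and the state is known, a *tail* starts at that state and lasts for the rest of time $t$. Let $e(s)$ be the expected number of times $t\le T$ for which $E_t$ holds and $s$ is in the head.

**Lemma 2.** *There is a $J=\tilde O(\sqrt A)$ such that*

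$$\mathrm{Reg}_T\le2+\sum_s\min\big\{5e(s),\ 3J\sqrt{e(s)}\big\}.$$

*Proof.* **Regret due to inaccurate estimates:** At each time ODS records an option at no more than one new state, so at most $T$ states are ever recorded. Given the past, reaching $s$ reveals about $(x_t,r_t)$ only that $x_t$ agrees with $s$. Therefore, from the first recorded visit to the $k$th such state onward, the outcomes of each option there are independent with the correct conditional law.

Apply Hoeffding's inequality with a union bound over $k$, the option, the count and at most $2^M$ one-sided deviations. This gives

$$\Pr(E_t^c)\le T^2(A+D)2^Me^{-2L}\le T^{-2}.$$

At most $T$ digits are bought at any time, so the events $E_t^c$ contribute at most $T\cdot T^{-2}(1+T)\le2$.

**Charges:** Charge $2b(N(o,s))\le c/2$ for an option taken at a known state, and charge $2$ for an option recorded at a new state. Let $B_t(s)$ and $W_t(s)$ be the expected charge and the expected net reward from $s$ onward, under the policy used at time $t$.

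On $E_t$, backward induction gives $U\ge V$. Moreover, when ODS buys from source $i$ at a known state,

$$U(s)\le-c+2b(N(i,s))+\sum_{s'}p(s'|i,s)U(s').\tag{2}$$

When it takes action $a$ at a known state, $U(s)\le\bar r(a,s)+2b(N(a,s))$. At a new state, $U-W_t\le2$. A second backward induction now gives

$$V(s)-W_t(s)\le U(s)-W_t(s)\le B_t(s).\tag{3}$$

It remains to bound the expected total charge at times when $E_t$ holds.

By (2), each purchase at a known state raises the expectation of $U\in[0,1]$ by at least $c/2$. So from any state there are at most $K=2/c$ such purchases in expectation, and $B_t\le(c/2)K+2=3$.

Let $\ell$ be the least positive integer with $3K(1-1/K)^{\ell-1}\le\delta/2$. Then $\ell=O(\ln\ln T)$. By Lemma 1b, the states at least $\ell$ digits beyond $s$ contribute at most $\delta/2$ to $B_t(s)$.

A state is recorded at most $(A+D)N_0$ times while it is new, and successive uses of an option have distinct counts. Thus any $m$ visits to one state have total charge at most

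$$2\min\{m,(A+D)N_0\}+4\sqrt{(A+D)Lm}\le\Lambda\sqrt m,\qquad\Lambda=3\sqrt{(A+D)N_0}.\tag{4}$$

**Regret due to heads:** By (4) and Jensen's inequality, the expected charge at $s$ outside tails is at most $\min\{2e(s),\Lambda\sqrt{e(s)}\}$.

**Regret due to tails:** Fix $s$. Let $m\le e(s)$ be the expected number of tails that start at $s$, and let $X$ be their expected total charge. When such a tail starts, $W_t(s)\le Q(i,s)<V(s)-\delta$, so $B_t(s)>\delta$ by (3). Hence $\delta m\le X\le3m$.

At most $(MD)^\ell$ states lie fewer than $\ell$ digits beyond $s$. Apply (4) to each of them, counting only the visits made during these tails. With $J=\Lambda(MD)^\ell=\tilde O(\sqrt A)$ we obtain

$$X\le J\sqrt m+\delta m/2\le J\sqrt m+X/2.$$

Therefore $X\le\min\{3e(s),2J\sqrt{e(s)}\}$. Adding the head and tail bounds proves the lemma. ∎

The next lemma is the source of the exponent. Consider the infinite $M$-ary tree with masses $p(v)\ge0$, where the root has mass 1 and each mass is the sum of the masses of the children.

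**Lemma 3.** *Let $\mathcal T$ be a set of nodes of positive mass that is closed under taking ancestors. Let $z(v)$ be the total mass of the nodes of $\mathcal T$ at or below $v$. If $z(v)\le Hp(v)$ for all $v$, then for every depth $d$,*

$$\sum_{v\in\mathcal T,\ |v|=d}p(v)^{\alpha(H)}\le HM^{\lceil H\rceil}.$$

*Proof.* Write $\sigma=\sigma(H)$ and $\alpha=\alpha(H)$, so that $\sigma(1-\alpha)=\alpha$. For integers $0\le k\le H$ let

$$w_k=(M-1)\sum_{i<k}(H-i)^{-\sigma}.$$

By (1), $w_k\le(H-k)^{-\sigma}$ whenever $k<H$.

Let $\nu(v)$ be the distance from $v$ to its nearest descendant outside $\mathcal T$, with $\nu(v)=0$ if $v\notin\mathcal T$. Then $z(v)-\nu(v)p(v)$ is the total mass of the nodes of $\mathcal T$ at least $\nu(v)$ levels below $v$. In particular it is nonnegative, and $\nu(v)\le H$. Define

$$\Phi(v)=w_{\nu(v)}^{1-\alpha}\big(z(v)-\nu(v)p(v)\big)^\alpha.$$

For every integer $0\le k\le\nu(v)$ with $k<H$, we claim that

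$$\Phi(v)\le\Big(\frac{z(v)-kp(v)}{H-k}\Big)^\alpha.\tag{5}$$

If $\nu(v)=H$, then $\Phi(v)=0$. Otherwise the bound on $w_{\nu(v)}$ gives (5) for $k=\nu(v)$. The fraction equals $p(v)-(Hp(v)-z(v))/(H-k)$, which is nonincreasing in $k$. This proves (5).

Now let $v\in\mathcal T$ and $k=\nu(v)-1$. Every child $u$ of $v$ has $\nu(u)\ge k$, and some child has $\nu(u)=k$. The numbers $y(u)=z(u)-kp(u)$ are nonnegative and sum to $z(v)-\nu(v)p(v)$. Use the definition of $\Phi$ for that one child and (5) for the other $M-1$. Hölder's inequality gives

$$\sum_u\Phi(u)\le\big(w_k+(M-1)(H-k)^{-\sigma}\big)^{1-\alpha}\Big(\sum_uy(u)\Big)^\alpha=\Phi(v).$$

Outside $\mathcal T$ we have $\Phi=0$, and at the root $\Phi\le1$ by (5) with $k=0$. So $\Phi$ sums to at most 1 on every level.

For $v\in\mathcal T$ we have $w_{\nu(v)}\ge H^{-\sigma}$. Any $u\in\mathcal T$ exactly $\lceil H\rceil$ levels below $v$ therefore satisfies

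$$p(u)^\alpha\le\big(z(v)-\nu(v)p(v)\big)^\alpha\le H\Phi(v).$$

There are at most $M^{\lceil H\rceil}$ such $u$. This proves the lemma for $d\ge\lceil H\rceil$, and for smaller $d$ it suffices to count the nodes. ∎

**Proof of Theorem 1.** For any $D$, Lemma 1 applied to the head gives

$$\sum_{|s|=d}e(s)\le TH'(1-1/H')^{d-1}.\tag{6}$$

Hence the depths beyond some $d_T=O(\ln T)$ contribute $O(1)$ in Lemma 2. For $\gamma\in[1/2,1]$ we have $\min\{5e,3J\sqrt e\}\le5J^{2-2\gamma}e^\gamma$. Thus

$$\mathrm{Reg}_T\le O(1)+\tilde O(A^{1-\gamma})\max_{d\le d_T}\sum_{|s|=d}e(s)^\gamma.\tag{7}$$

Now let $D=1$. Let $\mathcal T$ contain each state $s$ of positive probability such that buying is non-wasteful at $s$ and at every prefix of $s$. The rule "buy while in $\mathcal T$" makes $z(v)/p(v)$ purchases in expectation from $v$. By Lemma 1a, Lemma 3 applies with $H'$ in place of $H$.

Every state in a head is the root or a child of a member of $\mathcal T$, and $e(s)\le Tp(s)$. For $\gamma=\alpha(H')$ the sum in (7) is therefore $O(T^\gamma)$. By Proposition 1, $\gamma=\alpha(H)+O(1/\ln T)$, which completes the proof. ∎

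**Proof of Theorem 3.** We bound the sum in (7) in two ways.

First let $\alpha'=\alpha(H')$ and $\gamma=1/(2-\alpha')$. Given the past, the positions from which the head continues form a tree to which Lemma 3 applies with $H'$. A state lies in the head with probability $p(s)$ if it is the root or a child of a node of this tree, and otherwise with probability zero. Summing over time gives

$$\sum_{|s|=d}e(s)p(s)^{\alpha'-1}=O(T).$$

There are at most $(d+1)^D$ ways to divide $d$ digits among the sources, so $\sum_{|s|=d}p(s)\le(d+1)^D$. Since $\gamma(1-\alpha')=1-\gamma$, Hölder's inequality yields

$$\sum_{|s|=d}e(s)^\gamma\le\Big(\sum_{|s|=d}e(s)p(s)^{\alpha'-1}\Big)^\gamma\Big(\sum_{|s|=d}p(s)\Big)^{1-\gamma}=\tilde O(T^\gamma).$$

Second, let $\gamma$ be the least number in $[1/2,1]$ with $M^{1-\gamma}(1-1/H')^\gamma\le1$. There are at most $(d+1)^DM^d$ states of depth $d$. By (6) and Hölder's inequality, the sum is again $\tilde O(T^\gamma)$.

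The smaller of these two exponents is $\beta(H)+O(1/\ln T)$. ∎

For the lower bound we construct trees on which Lemma 3 is sharp. Suppose that $\sigma=\sigma(H)>1$. By minimality, $\Psi_n(\sigma,H)=1$ for some $1\le n<H$. Put $\alpha=\alpha(H)$, $h_i=H-i$, and $p_i=(h_n/h_i)^{1+\sigma}$ for $0\le i<n$. Then

$$(M-1)\sum_{i<n}p_i^\alpha=1,\qquad(M-1)\sum_{i<n}h_ip_i=h_n.\tag{8}$$

A *block* is a path $v_n,v_{n-1},\dots,v_0$ from a root $v_n$ down to a leaf $v_0$. The other $M-1$ children of $v_{i+1}$ are *side nodes*, each of mass $p_i$ relative to the root. The leaf receives the remaining mass, which is positive by (8) because $p_i<p_i^\alpha$. Let $y=(M-1)p_0$, and write the relative mass of $v_1$ as $\lambda y$, so that $\lambda>1$.

**Lemma 4.** $\lambda\le8M$.

*Proof.* We have $(M-1)p_0^\alpha=yH/h_n$. By (8),

$$(M-1)\sum_{1\le i<n}h_{i-1}p_i=(h_n-yH)+(1-\lambda y)=h_{n-1}-y(H+\lambda).$$

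Write $p_i^\alpha=(h_{i-1}^{-\sigma})^{1-\alpha}(h_{i-1}p_i)^\alpha$. Hölder's inequality and $w_{n-1}\le h_{n-1}^{-\sigma}$ give

$$1-\frac{yH}{h_n}=(M-1)\sum_{1\le i<n}p_i^\alpha\le\Big(1-\frac{y(H+\lambda)}{h_{n-1}}\Big)^\alpha\le1-\frac{\alpha y(H+\lambda)}{h_{n-1}}.$$

Hence $H+\lambda\le Hh_{n-1}/(\alpha h_n)$. From $\Psi_n=1$ we get $(h_{n-1}/h_n)^\sigma=\Psi_{n-1}+M-1\le M$. With $\theta=1/\sigma\in(0,1)$, convexity in $\theta$ gives

$$\lambda\le H\big((1+\theta)M^\theta-1\big)\le2MH\theta.$$

It remains to show that $H\theta\le4$, which is clear if $H\le2$. If $H>2$, then $2(1-2/H)^\sigma\le\Psi_2\le1$, and so $2/H\ge1-2^{-\theta}\ge\theta/2$. ∎

**Proof of Theorem 2.** For $T\ge A$, every algorithm has regret $\Omega(\sqrt{AT})$ on some $A$-armed Bernoulli bandit (Auer et al., 2002). A constant context has $g\equiv0$, so this settles the case $\gamma=1/2$. We now prove a) when $\sigma>1$.

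**The contexts:** Let $\tau=(G-c)A/(16T)<1$. Start with one block, and repeatedly attach a block at every side node of mass greater than $\tau$. The resulting tree is finite. Call the side nodes without an attached block *pockets*. Their masses lie in $(p_0\tau,\tau]$, and (8) gives $\sum p(v)^\alpha=1$ over the pockets. Their total mass therefore satisfies

$$\mu\ge(p_0\tau)^{1-\alpha}.\tag{9}$$

The digits of source 1 follow this tree down to a leaf or a pocket. After a pocket comes one digit that is uniform on $\{1,2\}$. All other digits, including those of the other sources, are constant.

Let $z(v)$ be the total mass of the internal nodes at or below $v$, plus $H$ times the mass of the pockets at or below $v$. We claim that

$$z(v)\le Hp(v),\quad\text{with equality at side nodes.}\tag{10}$$

Equality at pockets holds by definition. Consider a block, normalized to mass 1, whose side nodes satisfy equality. For $1\le k\le n$,

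$$z(v_k)-kp(v_k)=z(v_{k-1})-(k-1)p(v_{k-1})+(M-1)h_{k-1}p_{k-1}.$$

Summing over $k$ and using (8) gives $z(v_n)=n+h_n=H$. The slack $Hp(v_k)-z(v_k)$ decreases by $p(v_k)$ from index $k-1$ to index $k$, and it vanishes at $k=n$. It is therefore nonnegative along the path, and (10) follows by induction.

**A reference distribution:** Give each node a pair $(R_1,R_2)$. The root gets $(\lambda G,G)$. Children inherit their parent's pair, except for the children of the node $v_1$ of each block. If $v_1$ has $(\lambda G,G)$, its side children get $(G,\lambda G)$ and its leaf gets $((1+\lambda)G,0)$. If $v_1$ has $(G,\lambda G)$, exchange the two coordinates in this rule.

The side children of $v_1$ have total conditional probability $1/\lambda$. It follows that every pair is the weighted average of the pairs of its children.

In the distribution $F_0$, actions 1 and 2 pay the pair of the leaf or pocket that contains the context, and all other actions pay 0. Consider the policy that buys down to a leaf or pocket and then takes the best action. It receives $R_1+R_2$ at a leaf and $R_1+R_2-G$ at a pocket. Since $G=cH$, its net value from an internal node $v$ is

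$$(1+\lambda)G-c\,z(v)/p(v)\ge\lambda G.$$

Stopping at $v$ earns at most $\lambda G$. By backward induction this policy is optimal for $F_0$. Denote its value by $\rho_0$.

**The hard distributions:** Modify $F_0$ in each pocket $v$, using independent hidden variables $\xi_v$.

- If $A\le3$, let $\xi_v$ be uniform on $\{1,2\}$. Actions 1 and 2 pay $(2R_1,0)$ if the next digit equals $\xi_v$, and $(0,2R_2)$ otherwise.
- If $A\ge4$, let $\xi_v$ be uniform on $\{3,\dots,A\}$. Action $\xi_v$ pays $R_1+R_2$ in this pocket.

By Lemma 4, all rewards are at most $2\lambda G\le1$. At every node of the tree $\mathbb E[r^*\mid v]=R_1+R_2$, so $g(v)\le\min\{R_1,R_2\}\le G$. Below the tree $g=0$. Thus each of these distributions lies in $\mathcal F_G$.

The oracle gains an extra $G$ in each pocket and buys at most one extra digit there. Hence

$$\rho^*\ge\rho_0+(G-c)\mu.\tag{11}$$

**Regret due to unexplored pockets:** Reveal $x_t$ to the algorithm after each time, which can only help it. If $A\le3$, call a pocket *exposed* once a context has fallen in it. If $A\ge4$, call $v$ exposed once $\xi_v$ has been played on a context in $v$, or once at least $(A-2)/2$ contexts have fallen in $v$.

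Condition on the history and let $v$ be unexposed. If $A\le3$, the posterior mean rewards at each context in $v$ equal those of $F_0$. If $A\ge4$, then $\xi_v$ is uniform on more than $(A-2)/2$ untried actions, and so on at least two. Each action $a\ge3$ then has posterior mean at most $(R_1+R_2)/2$.

In both cases, replace every action $a\ge3$ in the algorithm's current policy by a fair choice between actions 1 and 2. Outside exposed pockets, the reward of this new policy under $F_0$ is at least the posterior mean reward of the original policy. The law of the context does not depend on $\xi$. So the algorithm's conditional expected net reward is at most $\rho_0$ plus the mass of the exposed pockets.

If $A\le3$, a given pocket is ever exposed with probability at most $T\tau$. If $A\ge4$, each context in an unexposed pocket leads to the discovery of $\xi_v$ with probability at most $2/(A-2)$. Together with Markov's inequality for the number of contexts, this bounds the probability of exposure by $4T\tau/(A-2)$. Both bounds are at most $8T\tau/A=(G-c)/2$.

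By (9) and (11), the regret averaged over $\xi$ is at least

$$\frac{T(G-c)\mu}{2}\ge\frac{T(G-c)}2\Big(\frac{p_0(G-c)A}{16T}\Big)^{1-\alpha}=\Omega\big(A^{1-\alpha}T^\alpha\big).$$

Some value of $\xi$ attains this bound, which proves a).

For b), use the blocks defined by $H-1$ and give every node the pair $(G,G)$. Split each leaf by one more fair digit into two leaves with pairs $(2G,0)$ and $(0,2G)$. This extra digit, together with the pocket weight $H$ in place of $H-1$, adds exactly $p(v)$ to $z(v)$ at each original node. So $z(v)\le Hp(v)$ still holds. The rest of the proof applies with $\lambda=1$ and $\alpha=\alpha(H-1)$. ∎

**Proof of Proposition 1.** 1. Each term of $\Psi_n$ increases with $H$ and decreases to zero as $\sigma\to\infty$. So $\sigma(H)$ is finite and nondecreasing. Passing to the limit in each of the constraints with $n<H$ shows that it is left-continuous.

For the bound on the right, let $\kappa=H+1-\lceil H\rceil>0$ and $\sigma'=\sigma(H)(1+\eta/\kappa)$. For $i<n<H$ we have $H-n\ge\kappa$, so Bernoulli's inequality gives

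$$\Big(1+\frac{n-i}{H+\eta-n}\Big)^{1+\eta/\kappa}\ge1+\frac{n-i}{H-n}.$$

Thus $\Psi_n(\sigma',H+\eta)\le\Psi_n(\sigma(H),H)\le1$. For small $\eta$ the only possible new constraint is $n=H$, and there $\Psi_n\le(M-1)H\eta\le1$. Hence $\sigma(H+\eta)\le\sigma'$.

2\. For $M\ge3$, the inequality $\Psi_1(1,H)\le1$ is equivalent to $H\le(M-1)/(M-2)$. This bound is at most 2, so no other constraint arises. For $M=2$ we always have $\Psi_1<1$. When $H>2$, the inequality $\Psi_2(1,H)\le1$ is equivalent to $H^2-4H+2\le0$, that is, to $H\le2+\sqrt2$. Finally, $\Psi_3(1,2+\sqrt2)=2-\sqrt2<1$.

3\. Since $(H-n)/(H-i)\le e^{-(n-i)/H}$, all constraints hold when $\sigma\ge H\ln M$. Conversely, fix $0<\zeta<\ln M$. As $H\to\infty$,

$$\Psi_n(\zeta H,H)\to(M-1)\sum_{j=1}^ne^{-\zeta j},$$

and this limit exceeds 1 for a large fixed $n$. Therefore $\sigma(H)\sim H\ln M$, and $1-\alpha=1/(1+\sigma)$ gives the claim. ∎
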